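# One Energy-Based Model for All Symmetric Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

When a class of energy-based models (EBMs) is misspecified, maximum likelihood, the pseudo-spherical scores and other proper scoring rules select different members. Training therefore seems to require a commitment to one rule. We show that the commitment can be avoided by combining members. Consider unconditional models with bounded energies, on a finite set or a bounded region of $\mathbb R^d$, whose level sets have VC dimension $V$. From $n$ samples of an arbitrary data density, we construct one EBM that competes with every member under every *symmetric* proper scoring rule at once. These are the rules that do not depend on how outcomes are labeled. With high probability, its expected score falls short of a member's by at most $\tilde O(s\sqrt{V/n}+RV/n)$, where $s$ and $R$ are the standard deviation and range of that member's score. The dimension enters only through $V$, $s$ and $R$. Up to logarithms, this rate is optimal in the worst case even for a single rule. Without symmetry, the sample size must grow linearly with the number of outcomes. The result is statistical: the output may lie outside the class, and the algorithm uses oracles for volumes and minimum-volume sets.

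## 1 Introduction

EBMs are usually fitted by maximum likelihood, through contrastive divergence [1]. Practical model classes do not contain the data distribution, so the objective determines which errors the model makes. This has motivated other objectives, including $f$-divergences [2] and the pseudo-spherical contrastive divergence of Yu et al. [3]. The latter maximizes a scoring rule indexed by a parameter $\gamma$. Different values of $\gamma$ produce different models, and Yu et al. recommend choosing $\gamma$ to suit the application.

However, one generative model is often used for compression, anomaly detection, ranking and sampling at several temperatures. Each use has its own scoring rule. Can one model, learned from limited data, be as good as the best member of the class for all of them? The data density would be, but it cannot be estimated in high dimension. The literature on omniprediction [4] answers an analogous question for binary outcomes [5, 6, 7]. Its general guarantees for many outcomes are exponential in their number [8], and the number of outcomes of a generative model is itself exponential in the dimension.

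In this paper, we give a positive answer for all symmetric proper scoring rules, for unconditional model classes of finite VC dimension. This family contains the logarithmic, pseudo-spherical, Brier and density power scores, as well as top-$k$ accuracy. The rules need not be smooth, separable or uniformly bounded. Our algorithm, *Level-Set Merging*, uses $\tilde O(V/\epsilon^2)$ samples and combines at most $8/\epsilon$ members of the class. Under every such rule, its output is within $\epsilon$ of every member, in units of that member's score range (Theorem 1). The score that the output predicts for itself is also a lower bound on its true score, for all these rules simultaneously. In particular, the same model competes with the best member for every $\gamma$ and at every temperature, with an error that depends on $\gamma$ and the energy range (Corollary 1). Lower bounds show that the worst-case rate and the number of members are essentially optimal, and that symmetry cannot simply be dropped (Theorem 2).

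## 2 Preliminaries

### 2.1 Energy-Based Models and Their Level Sets

The sample space $\mathcal X$ is a finite set or a bounded Borel subset of $\mathbb R^d$ with positive volume. Let $\mu$ be the uniform probability measure on $\mathcal X$, and write $|A|=\mu(A)$. Densities and norms are taken with respect to $\mu$, and $q(A)=\int_A q\,d\mu$.

Let $\mathcal P$ be the set of densities $q\propto e^{-E}$ with $E$ bounded and measurable. No common bound is assumed. We observe $n$ i.i.d. samples from an arbitrary density $p$.

The *level sets* of $q$ are the sets $\{q>c\}$ and $\{q\ge c\}$ for $c\in\mathbb R$. For a model class $\mathcal Q\subset\mathcal P$, let $\mathcal L$ be the family of all level sets of its members, and let $V$ be the VC dimension of $\mathcal L$. We make the usual assumption that suprema over $\mathcal L$ are measurable. For ReLU energies with $W$ weights and $L$ layers, $V=O(WL\log W)$ [9]. Adding all tempered versions of the members to $\mathcal Q$ does not change $\mathcal L$.

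### 2.2 Symmetric Proper Scoring Rules

A scoring rule assigns to each $q\in\mathcal P$ a bounded measurable function $S(\cdot,q)$. Larger scores are better, and $S(p,q)=\mathbb E_{x\sim p}S(x,q)$. The rule is *proper* if $S(q,q')\le S(q,q)$ for all $q,q'\in\mathcal P$ [10].

**Definition 1 (Symmetric Scoring Rules).** Let $\nu_q$ be the law of $q(x)$ when $x\sim\mu$. A rule is *symmetric* if $S(x,q)=s(q(x),\nu_q)$ for some function $s$ that is Borel in its first argument.

On a finite space, this is exactly invariance under permutations of the outcomes. It excludes rules that use the geometry of $\mathcal X$, such as the Hyvärinen score.

**Example 1.** The logarithmic score $\log q(x)$ is symmetric and proper. For $\gamma>-1$ with $\gamma\ne0$, so is the pseudo-spherical score
$$\operatorname{sign}(\gamma)\,\big(q(x)/\|q\|_{1+\gamma}\big)^{\gamma},\tag{1}$$
by Hölder's inequality and its reverse form. Its expectation is an increasing function of the $\gamma$-score [3, 11]
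$$S_\gamma(p,q)=\tfrac1\gamma\log\mathbb E_p[q^\gamma]-\log\|q\|_{1+\gamma}.$$
We write $S_0$ for the expected logarithmic score.

**Example 2.** For $\lambda>0$, the excess-mass score $\mathbf 1\{q(x)>\lambda\}-\lambda|\{q>\lambda\}|$ is symmetric and proper. On a finite space, so is the top-$k$ score. This is the indicator that $x$ is among the $k$ most likely outcomes under $q$, with ties shared equally.

## 3 Training One EBM for All Symmetric Scoring Rules

We first replace the scoring rules by two conditions on level sets, and then construct a model that meets them. The proofs are in Appendix A.

### 3.1 From Scoring Rules to Level Sets

Sampling errors in probabilities are nearly uniform on the scale $\varphi(t)=\arcsin\sqrt t$. For $t\in[0,1]$ and $\eta\ge0$, define the *shrinkage map*
$$\sigma_\eta(t)=\sin^2\big((\varphi(t)-\eta)_+\big).$$
Let $q^*$ be the decreasing rearrangement of $q$ on $[0,1]$. The *mass curve* of $q$ is the concave function $M_q(v)=\int_0^v q^*$.

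**Lemma 1.** Let $0<\epsilon\le1/2$ and $\Delta=64\epsilon^2\log(1/\epsilon)$. Suppose that $\hat q\in\mathcal P$ takes finitely many values and satisfies

- **(a)** $\hat q(B)\le p(B)$ for every level set $B$ of $\hat q$;
- **(b)** $M_{\hat q}(|A|)\ge\sigma_\epsilon(p(A))$ for every $A\in\mathcal L$.

Then, for every symmetric proper scoring rule $S$ and every $q\in\mathcal Q$,
$$S(p,\hat q)\ \ge\ S(\hat q,\hat q)\ \ge\ S(p,q)-\min\Big\{\epsilon R,\ \sqrt{\Delta\operatorname{Var}_pS(\cdot,q)}+\Delta R\Big\},\tag{2}$$
where $R=\operatorname{ess\,sup}S(\cdot,q)-\operatorname{ess\,inf}S(\cdot,q)$, taken with respect to $\mu$.

Condition (a) says that $\hat q$ never overstates the probability of its own level sets. Condition (b) says that, at each volume, it claims almost as much mass as any member captures. The error in (2) involves only the competitor's score, so we need no control on the size of $S(\cdot,\hat q)$.

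### 3.2 Level-Set Merging

The best sets at different volumes come from different members, and need not be nested. The level sets of one model must be nested. Taking unions can waste volume, and a histogram on the cells generated by $m$ sets can have $2^m$ parameters. We instead make the sets nested by merging two families at a time.

A *chain* is a finite nested family of sets that contains $\emptyset$ and $\mathcal X$. Its value at a price $\lambda\ge0$ per unit volume is
$$\Phi_\eta(\mathcal C,\lambda)=\max_{B\in\mathcal C}\ \big[\sigma_\eta(p(B))-\lambda|B|\big].$$
Call a probability measure $\hat p$ *$\rho$-accurate* on a set $W$ if $|\varphi(\hat p(W))-\varphi(p(W))|\le\rho$.

**Lemma 2 (Merging).** Let $\mathcal A,\mathcal B$ be chains, let $\lambda_0,\eta\ge0$ and let $\rho>0$. Suppose that $\hat p$ is $\rho$-accurate on $A\setminus B$ for all $A\in\mathcal A$ and $B\in\mathcal B$. Using only $\hat p$ and volumes, one can construct a chain $\mathcal C$ such that
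$$\Phi_\eta(\mathcal C,\lambda)\ge\begin{cases}\Phi_{\eta+17\rho}(\mathcal A,\lambda)&\text{for }\lambda\ge\lambda_0,\\ \Phi_{\eta+17\rho}(\mathcal B,\lambda)&\text{for }\lambda\le\lambda_0.\end{cases}$$
Its sets are Boolean combinations of those in $\mathcal A$ and $\mathcal B$. Not counting $\emptyset$ and $\mathcal X$, it has no more sets than the two chains together.

The construction is given in Appendix A.3. It walks through the regions where nesting fails, and either removes each piece from the first chain or adds it to the second. The walk changes direction only when the data certify the change. Each set therefore pays for one uncertain comparison, however long the walk is. This device is adapted from Gibbs and Tibshirani [6].

**Algorithm 1 (Level-Set Merging).** Given $\epsilon\le1/2$, set
$$h=\epsilon/5,\qquad m=\lfloor\pi/(2h)\rfloor,\qquad T=\lceil\log_2m\rceil,\qquad \rho=h/(17T+2).$$
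Let $\hat p_0$ be the empirical measure of half of the sample. Split the other half into $T+1$ equal blocks, discarding any remainder, with empirical measures $\hat p_1,\dots,\hat p_{T+1}$.

1. **Select.** For $j=2,\dots,m$, choose $A_j\in\mathcal L$ with $\varphi(\hat p_0(A_j))\ge jh$. Its volume should be within a factor $1/\cos^2h$ of the infimum under this constraint. Put
$$y_j=\sin^2((j-2)h),\qquad\Psi(\lambda)=\max_j\,[\,y_j-\lambda|A_j|\,].$$
2. **Initialize.** Cut $[0,\infty)$ into the maximal intervals on which $\Psi$ is linear. Give each interval the chain $\{\emptyset,A_j,\mathcal X\}$, where $j$ attains the maximum on it.
3. **Merge.** In round $r=1,\dots,T$, join adjacent intervals in pairs, carrying over any unpaired interval. Merge their chains by Lemma 2, using $\hat p_r$ and $\eta=h-17r\rho$. Here $\lambda_0$ is the common endpoint, and $\mathcal A$ is the chain for the higher prices. One chain $\mathcal C$ remains at the end.
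4. **Calibrate.** Let $M$ be the least concave majorant of $(1,1)$ and the points $(|B|,\sigma_\rho(\hat p_{T+1}(B)))$, $B\in\mathcal C$. Its vertices correspond to sets $\emptyset=C_0\subset\dots\subset C_l=\mathcal X$. Output the density $\hat q$ that equals the $i$-th slope of $M$ on $C_i\setminus C_{i-1}$.

If a step is undefined, the algorithm outputs the uniform density. It solves $O(1/\epsilon)$ minimum-volume problems and evaluates $O(\epsilon^{-1}\log(1/\epsilon))$ volumes. For general energies these tasks can be as hard as training and computing partition functions, and we treat them as oracles.

## 4 Theoretical Analysis

We now give the guarantee for Algorithm 1, specialize it to $\gamma$-scores, and state lower bounds. The proofs are in Appendix B.

### 4.1 Sample Complexity

**Theorem 1.** There is a universal constant $C$ with the following property. Let the level sets of $\mathcal Q\subset\mathcal P$ have VC dimension $V$, let $p$ be any density, and let $n\ge3$ and $\delta\in(0,1)$ satisfy
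$$\epsilon:=C\sqrt{\frac{V\log n+\log^3n\,\log(n/\delta)}{n}}\ \le\ \frac12 .$$
With probability at least $1-\delta$, the output $\hat q$ of Algorithm 1 satisfies (2) simultaneously for all symmetric proper scoring rules and all $q\in\mathcal Q$. In particular, with $R$ the range of $S(\cdot,q)$,
$$S(p,\hat q)\ \ge\ S(\hat q,\hat q)\ \ge\ S(p,q)-\tilde O\Big(\sqrt{\frac{V\operatorname{Var}_pS(\cdot,q)}{n}}+\frac{VR}{n}\Big),$$
where $\tilde O$ hides only constants and powers of $\log(n/\delta)$. The value $\hat q(x)$ is determined by at most $8/\epsilon$ threshold tests on the energies of members of $\mathcal Q$.

Both the rule and the competitor may be chosen after seeing $\hat q$. The middle term depends only on $\hat q$, so it certifies the true score without further data. For the logarithmic score, it says that the cross-entropy of $\hat q$ under $p$ is at most the entropy of $\hat q$.

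### 4.2 Connections to $\gamma$-Scores and Tempering

For $\beta>0$, let $q_\beta\propto q^\beta$ be the model at temperature $1/\beta$. Let $D_\alpha$ denote the Rényi divergence of order $\alpha$.

**Corollary 1.** On the event of Theorem 1, the following holds for every $\gamma>-1$ and every $q\in\mathcal Q$. Let $q$ have an energy with $|E|\le K$, and put $r=e^{2|\gamma|K}-1$. If $\Delta\max\{1,r\}\le1/16$, then
$$S_\gamma(p,\hat q)\ge S_\gamma(p,q)-\xi,\qquad \xi=\frac{2\sqrt\Delta\,\min\{r,\sqrt r\}}{|\gamma|},$$
with $\xi=4K\sqrt\Delta$ at $\gamma=0$. If also $\beta=1+\gamma$ and $\|p\|_\beta<\infty$, then
$$D_{1/\beta}(p_\beta\,\|\,\hat q_\beta)\ \le\ D_{1/\beta}(p_\beta\,\|\,q_\beta)+\beta\xi .$$

Thus tempering one learned model competes, with leading constant one, with a member chosen separately for each temperature.

### 4.3 Lower Bounds

**Theorem 2.** The following statements hold on finite sample spaces. Estimators may be randomized and may output any element of $\mathcal P$.

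1. **Rate.** Let $k\ge1$ and $k/n\le v\le1/2$. There is a class with $V\le k+1$ such that, under the top-$k$ score, every estimator satisfies
$$\mathbb E[S(p,p)-S(p,\hat q)]\ge\tfrac1{12}\sqrt{vk/n}$$
for some $p\in\mathcal Q$. Here $S(\cdot,p)$ has range one and variance at most $v$.
2. **Symmetry.** On $2N$ outcomes there is a class of two models with the following property. If $n\le N/4$, then for every estimator there is a $p$ with
$$\mathbb E\sup_S\max_{q\in\mathcal Q}\,[S(p,q)-S(p,\hat q)]\ge\tfrac1{24},$$
where $S$ ranges over all proper rules with values in $[-1,1]$.
3. **Number of members.** For every $m$ there are a density $p$ and a class of $m$ models with $V=1$ and the following property. If $\hat q(x)$ is a function of the values at $x$ of fewer than $m$ members, then it trails some member by at least $1/(4m)$ under a symmetric proper rule of range at most one.

Part 1 shows that the variance term in Theorem 1 is needed, and the choice $v=k/n$ shows the same for the range term. This optimality is a worst-case statement. For a particular strongly curved rule, a dedicated estimator can be faster. For example, finitely many densities can be aggregated at rate $1/n$ under the logarithmic score [12].

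## 5 Related Work

**Scoring Rules for EBMs.** Yu et al. [3] train EBMs with the $\gamma$-score of Fujisawa and Eguchi [11]. For a fixed $\gamma$, they bound the error of a gradient estimator, with a sample size proportional to $e^{8\gamma K}$, and prove convergence to a stationary point. Their method is a practical training procedure. We address the statistical problem created by the choice of $\gamma$, and more generally of the rule.

**Omniprediction.** Gopalan et al. [4] introduced predictors that are simultaneously good for many losses. Comparing through the model's own expected score, as in (2), follows the loss outcome indistinguishability argument of [13]. Near-optimal rates for binary outcomes are known [5, 6, 7], and Liu et al. [14] treat mixable proper losses. For $k$ outcomes, Hu et al. [8] obtain a sample size of roughly $\epsilon^{-(k+1)}$; see also [15]. These works allow covariates, which we do not. Theorem 2 shows that a dependence on the number of outcomes is present even without covariates, unless the rules are restricted.

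The closest work is that of Gibbs and Tibshirani [6]. The tree of merges and the alternating walk with a safety margin come from their ensembling method for binary outcomes, where every proper loss is a mixture of threshold losses. Symmetric rules on a large space need not be such mixtures, and Lemma 1 supplies the missing reduction. Prices also span exponentially many scales in our problem, so we index the initial sets by mass. The crossing step in Appendix A.3 and the shrinkage map give errors that adapt to the variance. The conservative calibration handles rules with no uniform bound.

**Level Sets and Order Restrictions.** Step 1 is minimum-volume set estimation [16], and $\Phi_0$ is the excess mass [17]. Clémençon and Thomas [18] combine estimated minimum-volume sets to rank anomalies. Step 4 is a conservative version of Grenander's estimator [19]. For a fixed order, isotonic solutions are known to be simultaneously optimal for many losses [20]. Here the order itself must be learned from competing models. Lemma 1 uses classical majorization arguments [21], and the identity between $\gamma$-scores and Rényi divergences of tempered densities appears in [22].

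## 6 Conclusion

For unconditional model classes of finite VC dimension, one combination of members competes with the whole class under all symmetric proper scoring rules. Its sample size matches the worst-case cost of one rule up to logarithms. The trade-offs between these rules can therefore be removed, up to statistical error, by enlarging the model. We report no experiments. An implementation based only on MCMC samples, an extension to conditional models, and simultaneous fast rates for strongly curved rules are left open.

## Appendix A: Proofs for Section 3

### A.1 Properties of the Shrinkage Map

For a given $\rho>0$, put $e(t)=2\rho\sqrt{\min\{t,1-t\}}+\rho^2$.

**Lemma 3.** For $t,t'\in[0,1]$ and $\eta,\alpha\ge0$:

1. $\sigma_\eta$ is nondecreasing and convex, and $\sigma_\eta\circ\sigma_\alpha=\sigma_{\eta+\alpha}$.
2. $t-\sigma_\eta(t)\le\min\{\eta,\ 2\eta\sqrt{t(1-t)}+\eta^2\}$.
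3. If $|\varphi(t')-\varphi(t)|\le\rho$, then $|t'-t|\le e(t)$.
4. $\sigma_{16\rho}(t)\le(t-3e(t))_+$.

*Proof.* In part 1, only convexity for $0<\eta<\pi/2$ needs checking. The map vanishes on $[0,\sin^2\eta]$. To the right of this interval it equals
$$t\cos^2\eta+(1-t)\sin^2\eta-\sin(2\eta)\sqrt{t(1-t)},$$
which is convex and has value and derivative zero at $\sin^2\eta$.

Write $\theta=\varphi(t)$. The derivative of $\sin^2$ at $\theta$ is $2\sqrt{t(1-t)}\le1$, and its second derivative is bounded by $2$ in absolute value. This gives part 2.

For part 3, both $|\sqrt{t'}-\sqrt t|$ and $|\sqrt{1-t'}-\sqrt{1-t}|$ are at most $\rho$. Now factor the differences of squares.

For part 4, put $\alpha=16\rho$. The claim is trivial if $\theta\le\alpha$. Otherwise let $w=\max\{\alpha,\min\{\theta,\pi/2-\theta\}\}$. Both $2\theta-\alpha$ and $\pi-(2\theta-\alpha)$ are at least $w$. Hence
$$t-\sigma_\alpha(t)=\sin\alpha\,\sin(2\theta-\alpha)\ge\tfrac4{\pi^2}\alpha w\ge6.4\rho w .$$
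On the other hand, $3e(t)\le6\rho w+3\rho w/16<6.4\rho w$. ∎

### A.2 Proof for Lemma 1

**Step 1: scores increase with the density.** Fix $q\in\mathcal P$ and write $s=s(\cdot,\nu_q)$. We claim that $s$ agrees $\nu_q$-almost everywhere with a nondecreasing function.

On a finite space, let $q'$ be $q$ with its values at $x$ and $y$ exchanged. The inequality $S(q,q')\le S(q,q)$ reads
$$(q(x)-q(y))\,\big(s(q(x))-s(q(y))\big)\ge0,$$
which proves the claim.

In the continuous case, take a map $Y:\mathcal X\to[0,1]$ that is uniformly distributed under $\mu$. The density $q^*(Y)$ has law $\nu_q$. Put $b=s\circ q^*$, and exchange the values of $q^*$ on two disjoint intervals $[u,u+z]$ and $[u',u'+z]$. Properness gives
$$\int_0^z\big(q^*(u+t)-q^*(u'+t)\big)\big(b(u+t)-b(u'+t)\big)\,dt\ge0 .$$
Almost every point is both a continuity point of $q^*$ and a Lebesgue point of $b$. For two such points $u,u'$, divide by $z$ and let $z\to0$. We find that $q^*(u)>q^*(u')$ implies $b(u)\ge b(u')$, which proves the claim.

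Consequently, each set $\{S(\cdot,q)>t\}$ equals a level set of $q$ up to a $\mu$-null set.

**Step 2: the certificate.** By Step 1 applied to $\hat q$, and by (a),
$$S(p,\hat q)-S(\hat q,\hat q)=\int_{\mathbb R}(p-\hat q)\big(\{S(\cdot,\hat q)>t\}\big)\,dt\ge0 .$$

**Step 3: comparison with a member.** Let $q\in\mathcal Q$. Rearrange it into a density $q'$ with $\nu_{q'}=\nu_q$ that is ordered like $\hat q$. On a finite space, this is done by sorting. In the continuous case, choose a uniform $Y$ with $\hat q=\hat q^*(Y)$ almost everywhere, by defining it separately on the finitely many sets where $\hat q$ is constant. Then take $q'=q^*(Y)$. In both cases, every level set of $q'$ with volume $v$ has $\hat q$-mass $M_{\hat q}(v)$.

Put $a=S(\cdot,q)$, with essential infimum $a_0$ and essential supremum $a_1$, and let $F(t)=p(\{a>t\})$. Properness, symmetry and (b) give
$$S(\hat q,\hat q)\ge S(\hat q,q')=a_0+\int_{a_0}^{a_1}M_{\hat q}(|\{a>t\}|)\,dt\ge a_0+\int_{a_0}^{a_1}\sigma_\epsilon(F(t))\,dt .$$
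Also $S(p,q)=a_0+\int_{a_0}^{a_1}F$. Lemma 3(2) therefore yields
$$S(p,q)-S(\hat q,\hat q)\le\min\Big\{\epsilon R,\ 2\epsilon\int_{a_0}^{a_1}\sqrt{F(1-F)}\,dt+\epsilon^2R\Big\}.\tag{3}$$

**Step 4: the variance bound.** Assume $R>0$, since otherwise we are done. Let $\omega^2=\operatorname{Var}_pa$ and $H(u)=p(\{|a-\mathbb E_pa|\ge u\})$. Then $F(t)(1-F(t))\le H(|t-\mathbb E_pa|)$ and $\int_0^\infty uH(u)\,du=\omega^2/2$.

Split $\int_0^R\sqrt H$ at $u_0=\min\{R,\omega+\epsilon R\}$. On the second part, use Cauchy–Schwarz and $\int_{u_0}^Rdu/u\le\log(1/\epsilon)$. This gives
$$\int_{a_0}^{a_1}\sqrt{F(1-F)}\,dt\le2\int_0^R\sqrt H\le2\Big(\omega+\epsilon R+\omega\sqrt{\tfrac12\log(1/\epsilon)}\Big).$$
Since $\epsilon\le1/2$, the second term of the minimum in (3) is at most
$$8\epsilon\omega\sqrt{\log(1/\epsilon)}+5\epsilon^2R\le\omega\sqrt\Delta+\Delta R.\qquad∎$$

### A.3 Proof for Lemma 2

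Both chains contain $\emptyset$ and $\mathcal X$, and $\varphi(1-t)=\pi/2-\varphi(t)$. So $\hat p$ is also $\rho$-accurate on every set of either chain. For such a set $B$, define
$$\ell(B)=\sigma_{16\rho}(\hat p(B)),\qquad J(B,\lambda)=\sigma_\eta(\ell(B))-\lambda|B|.$$
Let $f(\lambda)$ and $g(\lambda)$ be the maxima of $J(\cdot,\lambda)$ over $\mathcal A$ and $\mathcal B$, respectively. These functions are known, continuous and piecewise linear. Accuracy gives
$$\Phi_{\eta+17\rho}(\mathcal A,\cdot)\le f\le\Phi_\eta(\mathcal A,\cdot),\qquad\Phi_{\eta+17\rho}(\mathcal B,\cdot)\le g\le\Phi_\eta(\mathcal B,\cdot).\tag{4}$$

**Step 1: find a crossing.** If $f(\lambda_0)\ge g(\lambda_0)$, let $\lambda_*\in[0,\lambda_0]$ be the smallest number such that $f\ge g$ on $[\lambda_*,\lambda_0]$. If $\lambda_*=0$, return $\mathcal A$, which works by (4).

If $f(\lambda_0)<g(\lambda_0)$, let $\lambda_*$ be the supremum of the $\lambda\ge\lambda_0$ such that $g\ge f$ on $[\lambda_0,\lambda]$. If $\lambda_*=\infty$, return $\mathcal B$.

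In the remaining cases $0<\lambda_*<\infty$. By (4) and the choice of $\lambda_*$, it suffices to construct $\mathcal C$ with
$$\Phi_\eta(\mathcal C,\cdot)\ge f\ \text{ on }[\lambda_*,\infty),\qquad\Phi_\eta(\mathcal C,\cdot)\ge g\ \text{ on }[0,\lambda_*].\tag{5}$$
We have $f(\lambda_*)=g(\lambda_*)$. On a small interval with endpoint $\lambda_*$, both functions are linear and $f-g$ has positive slope. Let $A_*\in\mathcal A$ and $B_*\in\mathcal B$ attain the maxima on this interval. Then $|A_*|<|B_*|$ and
$$\sigma_\eta(\ell(B_*))-\sigma_\eta(\ell(A_*))=\lambda_*(|B_*|-|A_*|)>0 .$$
In particular, $\ell(A_*)<\ell(B_*)$ and $\hat p(A_*)<\hat p(B_*)$. Define
$$\kappa=\frac{\ell(B_*)-\ell(A_*)}{|B_*|-|A_*|}>0 .$$
The chord of $\sigma_\eta$ over $[\ell(A_*),\ell(B_*)]$ has slope $\lambda_*/\kappa$. By convexity,
$$\sigma_\eta\text{ has slope at most }\lambda_*/\kappa\text{ on }[0,\ell(A_*)],\text{ and at least }\lambda_*/\kappa\text{ on }[\ell(B_*),1].\tag{6}$$

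If $A\supset A_*$ is in $\mathcal A$, then $J(A,\lambda)-J(A_*,\lambda)$ is nonincreasing in $\lambda$ and nonpositive at $\lambda_*$. Hence, for $\lambda\ge\lambda_*$, the maximum $f(\lambda)$ is attained at a subset of $A_*$. Similarly, for $\lambda\le\lambda_*$, the maximum $g(\lambda)$ is attained at a superset of $B_*$. Keep only these parts of the chains, and list them as
$$A_*=A^1\supset A^2\supset\dots\supset\emptyset,\qquad B_*=B^1\subset B^2\subset\dots\subset\mathcal X .$$

**Step 2: the walk.** Put $W_{ij}=A^i\setminus B^j$ and $G(W)=p(W)-\kappa|W|$. Call $W=W_{ij}$

- *dense* if $\hat p(W)-\kappa|W|>e(\hat p(W))$;
- *sparse* if $\hat p(W)-\kappa|W|<-e(\hat p(W))$.

By Lemma 3(3), dense sets have $G>0$ and sparse sets have $G<0$. A set that is not dense has $G(W)\le2e(\hat p(W))$. A set that is not sparse has $G(W)\ge-2e(\hat p(W))$.

Start at $(i,j)=(1,1)$ in *drop* mode, with $D=U=\emptyset$. Repeat the following until $A^i=\emptyset$ or $B^j=\mathcal X$.

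- If $W_{ij}$ is dense, set the mode to *keep*. If it is sparse, set it to *drop*. Otherwise leave it unchanged.
- In drop mode, add $W_{ij}\setminus W_{i+1,j}$ to $D$ and increase $i$ by one. In keep mode, add $W_{ij}\setminus W_{i,j+1}$ to $U$ and increase $j$ by one.

The last $W_{ij}$ is empty, so $D$ and $U$ partition $A_*\setminus B_*$. Let $\mathcal C$ consist of all sets $A^i\setminus D$ and $B^j\cup U$. It is a chain because $A_*\setminus D\subset B_*\cup U$, and it has the stated size.

**Step 3: errors do not accumulate.** We claim that, for each retained $A=A^a$ and $B=B^b$,
$$G(A\cap D)\le2e(\hat p(A)),\qquad G(U\setminus B)\ge-2e(\hat p(B)).\tag{7}$$

The piece dropped at $(i,j)$ is $(A^i\setminus A^{i+1})\setminus B^j$. It lies in $A$ if $i\ge a$, and is disjoint from $A$ otherwise. Thus $A\cap D$ consists of all pieces dropped from some time onward. If there are none, the claim is trivial.

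Group these steps into maximal runs of consecutive drops. A run from $W$ to $W'$ contributes $G(W)-G(W')$ to $G(A\cap D)$. Every run ends at a dense or empty set, so $G(W')\ge0$. Every run except the first starts at a sparse set, so its contribution is nonpositive. The first starts at a set $W\subset A\setminus B_*$ that is not dense. Therefore $G(A\cap D)\le2e(\hat p(W))$.

Since $\hat p(A)\le\hat p(B_*)$, we have $\hat p(W)\le\min\{\hat p(A),1-\hat p(A)\}$. Hence $e(\hat p(W))\le e(\hat p(A))$, which proves the first inequality in (7).

The piece kept at $(i,j)$ is $A^i\cap(B^{j+1}\setminus B^j)$. So $U\setminus B$ consists of the pieces kept when $j\ge b$. Each run of these steps ends at a sparse or empty set, and each run except the first starts at a dense set. The first run, if there is one, starts at a set $W\subset A_*\setminus B$ that is not sparse. Hence $G(U\setminus B)\ge-2e(\hat p(W))$. Since $\hat p(A_*)\le\hat p(B)$, we have $\hat p(W)\le\min\{\hat p(B),1-\hat p(B)\}$. This completes the proof of (7).

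**Step 4: conclusion.** By (7) and Lemma 3(3),
$$p(A\setminus D)\ge\hat p(A)-3e(\hat p(A))-\kappa|A\cap D|,$$
$$p(B\cup U)\ge\hat p(B)-3e(\hat p(B))+\kappa|U\setminus B|.$$
Lemma 3(4) turns these into
$$p(A\setminus D)\ge\ell(A)-\kappa|A\cap D|,\qquad p(B\cup U)\ge\ell(B)+\kappa|U\setminus B|.$$
The positive part in Lemma 3(4) causes no difficulty: the first inequality is trivial when $\ell(A)=0$, and $\ell(B)\ge\ell(B_*)>0$. Now (6) and monotonicity give
$$\sigma_\eta(p(A\setminus D))-\lambda|A\setminus D|\ \ge\ J(A,\lambda)+(\lambda-\lambda_*)|A\cap D|,$$
$$\sigma_\eta(p(B\cup U))-\lambda|B\cup U|\ \ge\ J(B,\lambda)+(\lambda_*-\lambda)|U\setminus B|.$$
Maximizing over the retained sets proves (5). ∎

## Appendix B: Proofs for Section 4

### B.1 Proof for Theorem 1

**Step 1: accuracy.** We use the relative deviation inequalities of Vapnik and Chervonenkis [23, Theorem 5.1]. Suppose that a family of sets has at most $\Pi$ traces on any $2k$ points, and that $\hat p$ is the empirical measure of $k$ samples. With probability at least $1-\delta'$, every set in the family satisfies
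$$|p(A)-\hat p(A)|\le2\sqrt{\max\{p(A),\hat p(A)\}\,\log(8\Pi/\delta')/k}.$$
It follows that $|\sqrt{p(A)}-\sqrt{\hat p(A)}|\le2\sqrt{\log(8\Pi/\delta')/k}$. Apply this to the complements as well. An arc of the unit circle of length at most $\pi$ is at most $\pi/2$ times its chord. Hence $\hat p$ is $O(\sqrt{\log(16\Pi/\delta')/k})$-accurate on the whole family, with probability at least $1-\delta'$.

For $\mathcal L$, Sauer's lemma gives $\Pi\le(2k+1)^V$. So, for large enough $C$, the measure $\hat p_0$ is $h$-accurate on $\mathcal L$ with probability at least $1-\delta/2$.

At every later stage, the current chains contain at most $3m$ sets in total, and they depend only on earlier blocks. Each $\hat p_r$ therefore needs to be $\rho$-accurate on a family of at most $9m^2$ sets that is fixed given the past. We have $m\le8/\epsilon=O(\sqrt n)$, $T=O(\log n)$, and blocks of size $\Omega(n/T)$. All these requirements hold with probability at least $1-\delta/2$ if
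$$\frac{\epsilon}{5(17T+2)}=\rho\ \ge\ C'\sqrt{\frac{T\log(n/\delta)}{n}},$$
for a universal $C'$. This is true for large enough $C$. We work on the intersection of these events.

**Step 2: the chains.** Every set that is feasible for index $j\ge2$ has $\varphi(p(A))\ge(j-1)h>0$. Since $p$ is a density, the infimum of the volumes of these sets is positive. The set $\mathcal X$ is always feasible. So $A_j$ exists, and $\sigma_h(p(A_j))\ge y_j$.

Each initial chain thus satisfies $\Phi_h\ge\Psi$ on its interval. By Lemma 2 and induction, each chain after round $r$ satisfies $\Phi_{h-17r\rho}\ge\Psi$ on its interval. For a chain that is carried over, we use that $\Phi_\eta$ is nonincreasing in $\eta$. After round $T$,
$$\Phi_{2\rho}(\mathcal C,\lambda)\ge\Psi(\lambda)\qquad\text{for all }\lambda\ge0.\tag{8}$$

**Step 3: condition (a).** For $B\in\mathcal C$, accuracy gives
$$\sigma_{2\rho}(p(B))\le\sigma_\rho(\hat p_{T+1}(B))\le p(B).\tag{9}$$
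In particular $M(0)=0$. We also have $M(1)=1$ and $\sigma_\rho<1$, so the last slope of $M$ is positive, and hence all its slopes are. It follows that $\hat q\in\mathcal P$ and $M_{\hat q}=M$. The level sets of $\hat q$ are the $C_i$. By (9), $\hat q(C_i)=M(|C_i|)\le p(C_i)$ for $i<l$, and equality holds for $C_l=\mathcal X$.

**Step 4: condition (b).** Let $\lambda\ge0$ be the slope of a supporting line of $M$ at $|A_j|$. By (9) and (8),
$$M(|A_j|)-\lambda|A_j|=\max_v\,[M(v)-\lambda v]\ge\Phi_{2\rho}(\mathcal C,\lambda)\ge y_j-\lambda|A_j|.$$
Hence $M(|A_j|)\ge y_j$ for every $j$.

Take $A\in\mathcal L$ and put $\theta=\varphi(p(A))$. If $\theta\le5h=\epsilon$, condition (b) is trivial. Otherwise let $j=\lfloor\theta/h\rfloor-1$, so that $4\le j\le m$. Since $\varphi(\hat p_0(A))\ge\theta-h\ge jh$, the set $A$ is feasible for index $j$. Thus $|A|\ge|A_j|\cos^2h$. Also $(j-2)h\ge\theta-4h$. Since $M$ is concave and increasing with $M(0)=0$,
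$$M(|A|)\ge y_j\cos^2h\ge\sin^2(\theta-4h)\cos^2h\ge\sin^2(\theta-5h)=\sigma_\epsilon(p(A)).$$

Lemma 1 now gives (2). Every $C_i$ is a Boolean combination of $A_2,\dots,A_m$, and $m\le8/\epsilon$. ∎

### B.2 Proof for Corollary 1

For $\gamma=0$, the range of $\log q$ is at most $2K$, so (2) gives an error of at most $2K\epsilon\le4K\sqrt\Delta$.

For $\gamma\ne0$, let $S$ be the rule (1), and put $Y=|S(\cdot,q)|$ and $\bar Y=\mathbb E_pY$. The supremum of $Y$ is at most $1+r$ times its infimum, so $R\le r\bar Y$. Moreover,
$$\operatorname{Var}_pY\le\mathbb E_p(Y-\operatorname{ess\,inf}Y)^2\le R\min\{R,\bar Y\}.$$
Put $z=\sqrt\Delta\min\{r,\sqrt r\}$. The hypothesis gives $z\le1/4$ and $\Delta r\le z/4$. By (2),
$$S(p,\hat q)\ge S(p,q)-\tfrac54z\bar Y.$$
Since $S_\gamma=\gamma^{-1}\log|S|$ for the expected scores, the loss in $\gamma$-score is at most $-\log(1-\frac54z)/\gamma$ when $\gamma>0$. When $\gamma<0$, it is at most $\log(1+\frac54z)/|\gamma|$. Both bounds are at most $2z/|\gamma|$.

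Finally,
$$D_{1/\beta}(p_\beta\|q_\beta)=-\frac\beta\gamma\log\frac{\mathbb E_p[q^\gamma]}{\|p\|_\beta\|q\|_\beta^\gamma}=\frac\beta\gamma\log\|p\|_\beta-\beta S_\gamma(p,q).$$
This proves the second claim for $\gamma\neq0$. For $\gamma=0$, use $D_1(p\|q)=\mathbb E_p\log p-S_0(p,q)$. ∎

### B.3 Proof for Theorem 2

In this proof we write distributions as probability vectors.

**Part 1.** Let $\mathcal X$ consist of $[k]\times\{\pm1\}$ and $\lceil4k/v\rceil$ extra points. Put $\tau=\sqrt{k/(8nv)}<1/2$. For $z\in\{\pm1\}^k$, set
$$p_z(i,b)=\frac{v}{2k}(1+\tau bz_i),$$
and spread the remaining mass evenly over the extra points. Each extra point has mass at most $v/(4k)$. The class $\{p_z\}$ has $2^k+3$ level sets, so $V\le k+1$. The score $S(\cdot,p_z)$ is the indicator of $\{(i,z_i):i\le k\}$, whose mass is at most $v$.

Every top-$k$ score vector sums to $k$. Hence
$$S(p_z,p_z)-S(p_z,\hat q)=\sum_x\Big(p_z(x)-\frac v{2k}\Big)\big(S(x,p_z)-S(x,\hat q)\big).$$
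All terms are nonnegative, so the sum is at least
$$\frac{v\tau}{2k}\sum_{x\in[k]\times\{\pm1\}}|S(x,p_z)-S(x,\hat q)|.$$
If $z$ and $z'$ differ in one coordinate, then
$$D_1(p_z\|p_{z'})=\frac{v\tau}k\log\frac{1+\tau}{1-\tau}\le\frac{4v\tau^2}k=\frac1{2n}.$$
By Pinsker's inequality, the laws of the two samples are within total variation $1/2$. Flipping $z_i$ changes $S((i,b),p_z)$ between $0$ and $1$. So, for uniform $z$, each of the $2k$ absolute differences has expectation at least $1/4$. The expected loss is at least $v\tau/4\ge\sqrt{vk/n}/12$.

**Part 2.** Let $\mathcal X=[N]\times\{\pm1\}$, with uniform distribution $u$. Let $\mathcal Q$ contain two distinct positive distributions within $\ell_1$ distance $1/12$ of $u$. Draw $z\in\{\pm1\}^N$ uniformly, and put $\chi(i,b)=bz_i$ and $p=(1+\chi)u$.

Given $\hat q$, let $q$ be the first member of $\mathcal Q$ that differs from it. Put $g=\operatorname{sign}(\hat q-q)$ and $f=\chi-2g$. Then $\langle\hat q-q,f\rangle\le-\|\hat q-q\|_1<0$. The rule
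$$S(x,q')=\tfrac16\big(f(x)-\langle\hat q,f\rangle\big)\,\mathbf 1\{\langle q'-\hat q,f\rangle>0\}$$
takes values in $[-1,1]$. It is proper, since it accepts a fixed bet exactly when the bet has positive expectation under the forecast. We have
$$6\,[S(p,q)-S(p,\hat q)]=\langle p-\hat q,f\rangle\ge\langle p-q,f\rangle\ge1-2\langle p-u,g\rangle-\tfrac14 .$$
Given the sample and the estimator's randomness, the signs $z_i$ of unobserved pairs remain uniform. At most $n$ pairs are observed, so $\mathbb E\langle p-u,g\rangle\le n/N\le1/4$. The expected loss is at least $1/24$ on average over $z$, and hence for some $z$.

**Part 3.** Let $\mathcal X$ be the disjoint union of blocks $\mathcal X_1,\dots,\mathcal X_m$, where $\mathcal X_j$ has $4^j$ points. Put $\lambda_j=1/(m4^j)$. Let $p$ equal $3\lambda_j/2$ on half of $\mathcal X_j$ and $\lambda_j/2$ on the other half. Let $q_j$ equal $p$ on $\mathcal X_j$, and $\lambda_i$ on every other block $\mathcal X_i$. All level sets of the $q_j$ are level sets of $p$, so $V=1$.

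If $\hat q$ does not use $q_j$, it is constant on $\mathcal X_j$. Consider the excess-mass rule with expected score
$$S(p,q)=\sum_{x:\,q(x)>\lambda_j}(p(x)-\lambda_j).$$
The model $q_j$ includes exactly the positive terms of this sum, because $\{q_j>\lambda_j\}=\{p>\lambda_j\}$. The model $\hat q$ makes the wrong choice on half of $\mathcal X_j$. Its loss is therefore at least $(4^j/2)(\lambda_j/2)=1/(4m)$. ∎
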